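# An extrapolated alternating linearization bundle method: optimal accuracy when an unknown oracle error dominates the tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sum of two convex functions on $\mathbb R^m$. One is given explicitly, and the other by an oracle that returns affine minorants with locally bounded slopes and an unknown error $\varepsilon$. Kiwiel's alternating linearization bundle method is asymptotically $\varepsilon$-optimal. We show that conceding a tolerance $s>0$ for exact oracles lowers the asymptotic error to $\varepsilon+s-2\sqrt{\varepsilon s/m}$, simultaneously for all $\varepsilon\ge100ms$. No method that meets the tolerance $s$ for exact oracles, randomized or not, has a better guarantee for any such $\varepsilon$. On bounded domains our method is finite. With a cutting plane subproblem solver, it attains the bound with $m$ replaced by $(1+\eta)m$, up to an additive $\delta$, in a number of oracle calls polynomial in $m$, $1/\eta$ and the logarithms of $1/\delta$ and of the data.

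**Keywords.** Nondifferentiable optimization, convex programming, bundle methods, inexact oracles, oracle complexity.

## 1 Introduction

We study how accurately one can solve the problem

$$\theta_*:=\inf\{\theta(\cdot):=\sigma(\cdot)+\pi(\cdot)\}.\tag{1.1}$$

As in Kiwiel [9], $\sigma:\mathbb R^m\to(-\infty,\infty]$ and $\pi:C\to\mathbb R$ are closed proper convex, with $C:=\operatorname{dom}\sigma$. We suppose that $\operatorname{int}C\ne\emptyset$; otherwise one works in the affine hull of $C$. The function $\sigma$ is known. At each $u\in C$, an oracle returns an affine function $\pi_u$ such that

$$\pi_u\le\pi\ \text{ on }C,\qquad \pi_u(u)\ge\pi(u)-\varepsilon,\tag{1.2}$$

where $\varepsilon\ge0$ is *unknown*. The slopes returned on any bounded subset of $C$ are assumed to be bounded (cf. [9, (3.1)]). Such oracles arise in Lagrangian relaxation when the subproblems are solved heuristically.

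The main theorem of [9, Thm. 3.3] shows that the prox centers of the alternating linearization (AL) bundle method satisfy

$$\limsup_k\theta(\hat u^k)\le\theta_*+\varepsilon.\tag{1.3}$$

If the method is stopped at a tolerance $s$, the guarantee becomes $\varepsilon+s$. We show that a tolerance can instead be used to cancel part of the oracle's error. Let

$$\Psi_\nu(\varepsilon,s):=\varepsilon+s-2\sqrt{\varepsilon s/\nu}.\tag{1.4}$$

Our results are as follows.

1. For bounded $C$, any $\nu\in(m,2m]$ and any $\delta>0$, our method stops with error at most $\varepsilon+s+\delta$. The error is at most $\Psi_\nu(\varepsilon,s)+\delta$ whenever $\varepsilon\ge100\nu s$. With a cutting plane subproblem solver and $\nu/m$ fixed, it needs $O(m^3)$ oracle calls, up to logarithmic factors (Theorem 3.3).
2. For general $C$ and $\varepsilon\ge100ms$, the term $\varepsilon$ in (1.3) can be replaced by $\Psi_m(\varepsilon,s)<\varepsilon$ (Corollary 3.5). An exhaustive method extends this to all $\varepsilon\ge(m+1+\sqrt{m+1})^2s/m$ (Sect. 4.2).
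3. Every method with error at most $s$ for exact oracles has worst-case error at least $\Psi_m(\varepsilon,s)$ for each $\varepsilon\ge ms$ (Theorem 5.1). Thus the bound in item 2 is exact in every dimension.
4. For bounded $C$, a variant with $\nu=O(m^2)$ attains $\Psi_\nu(\varepsilon,s)+\delta$ for $\varepsilon\ge4\nu s$ in $O(m)$ calls, up to a logarithmic factor (Sect. 4.1). With fewer than $m$ calls, no deterministic method can guarantee an error below $\varepsilon$.

Our method runs AL and then moves away from its output, into a level set slightly above the computed optimal value. It combines two known ideas. One is the Minkowski–Radon principle that a convex body contains its reflection in a suitable center, shrunk by the factor $m$ (see [2]). The other is the exchange procedure of Awerbuch and Kleinberg [1] for barycentric spanners. A center found by exchanges involves $m+1$ points. To obtain the exact bound (1.4) with $\nu$ near $m$, we add a second round of exchanges, in which one vertex is fixed at the mirror image of the center.

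As for earlier work, the accuracy (1.3) for unknown $\varepsilon$ goes back to [8], and [12] gives a unified theory of such results. The oracle's error also enters additively in the bounds of [3, 7]. Recent analyses of bundle methods such as [4, 10] concern the speed of convergence. We know of no published method for (1.1)–(1.2) that guarantees an error below an unknown $\varepsilon$.

Two limitations should be noted. The gain is $O(\varepsilon/m)$, and it costs up to $s$ when $\varepsilon$ is small; by item 3 this trade-off cannot be improved. Also, our complexity bounds count oracle calls only. Computations involving just $\sigma$ and stored linearizations are assumed to be exact and are not counted.

Section 2 states the method, and Sect. 3 bounds its error and its work. Two variants are described in Sect. 4. The lower bounds are proved in Sect. 5.

## 2 The extrapolated bundle method

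Until Corollary 3.5, $C$ is bounded with diameter $D$, and $M$ bounds the norms of the oracle's slopes. We fix $\delta>0$ and let

$$\bar\varepsilon:=\varepsilon+\delta,\qquad \Gamma:=\varepsilon+2MD.$$

The approximate value $\theta_u:=\sigma(u)+\pi_u(u)$ lies in $[\theta(u)-\varepsilon,\theta(u)]$.

We start with the subproblems. Let $\tilde\sigma$ be closed proper convex, with a domain that lies in $C$ and has nonempty interior, and let $\tilde\theta:=\tilde\sigma+\pi$. A pair $(x,r)$ is a *$\delta$-solution* for $\tilde\sigma$ if

$$r\le\inf\tilde\theta\quad\text{and}\quad\tilde\theta(x)\le r+\bar\varepsilon.\tag{2.1}$$

We use two published results.

* The AL method applied to $\tilde\theta$ produces centers $\hat u^k$, their approximate values $\tilde\theta^k_{\hat u}$, and computable numbers $V_k$ such that $\tilde\theta^k_{\hat u}\le\tilde\theta(u)+V_k(1+|u|)$ for all $u$ [9, Lem. 2.2]. If $\inf\tilde\theta>-\infty$ and the slopes of the oracle and of the models are bounded, then $\liminf_kV_k=0$ [9, Thm. 3.3]. On termination $V_k=0$, and in an infinite noise attenuation loop $V_k\to0$ by [9, (2.19)].
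* Grünbaum's inequality [6]: a closed halfspace that contains the centroid of a convex body contains at least the fraction $1/e$ of its volume.

**Lemma 2.1** *A $\delta$-solution can be found without knowing $\varepsilon$*

(1) *by finitely many steps of the AL method;*

(2) *by the center of gravity method, with at most $3+3m\ln(1+2\Gamma/\delta)$ oracle calls.*

*Proof.* (1) Since $C$ is bounded, $\inf\tilde\theta>-\infty$. Use models formed from oracle linearizations and their aggregates, whose slopes are bounded by $M$. Stop when $V_k(1+\sup_{u\in C}|u|)\le\delta$, and return $(\hat u^k,\tilde\theta^k_{\hat u}-\delta)$.

(2) We adapt the classical argument (see [11]). Given answers $\pi_i$ at points $u^i$, $i\le k$, let

$$f_k:=\tilde\sigma+\max_{i\le k}\pi_i,\qquad \phi_k:=\min_{i\le k}\{\tilde\sigma(u^i)+\pi_i(u^i)\},\qquad Q_k:=\{u:f_k(u)<\phi_k\}.$$

Stop when $\min f_k\ge\phi_k-\delta$. The point attaining $\phi_k$ and $r:=\phi_k-\delta$ then satisfy (2.1). Before this happens, the nested convex sets $Q_k$ have nonempty interiors.

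Take any $u^1\in\operatorname{dom}\tilde\sigma$, let $u^2$ minimize $f_1$, and let $u^{k+1}$ be the centroid of $Q_k$ for $k\ge2$. Since $u^{k+1}\notin Q_{k+1}$, Grünbaum's inequality gives $\operatorname{vol}Q_{k+1}\le(1-1/e)\operatorname{vol}Q_k$.

On $C$ we have $\pi_i\le\pi(u^1)+MD\le\pi_1+\Gamma$. Hence $f_k\le f_1+\Gamma$ and $\phi_2\le\min f_1+\Gamma$, so $f_k\le\min f_1+2\Gamma$ on $Q_2$. If the method does not stop at some $k\ge2$, pick $x$ with $f_k(x)<\phi_k-\delta$. By convexity, $x+\alpha(Q_2-x)\subset Q_k$ for $\alpha:=\delta/(\delta+2\Gamma)$. Thus $\alpha^m\le(1-1/e)^{k-2}$, which yields $k\le2+3m\ln(1/\alpha)$. ∎

Our method begins with a $\delta$-solution $(\hat u,\hat r)$ for $\sigma$ itself. We translate the space and add a constant to $\sigma$ so that $\hat u=0$ and $\hat r=0$. Then

$$\theta\ge0\quad\text{and}\quad\theta(0)\le\bar\varepsilon.\tag{2.2}$$

For a level $a>0$, define

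$$B:=\{y:\theta(y)\le a+\bar\varepsilon\},\qquad \tau(x):=\frac a{\max\{a,\theta(x)\}},\qquad S:=\{\tau(x)x:x\in C\}.\tag{2.3}$$

The set $B$ is convex and contains $0$. By (2.2) and convexity,

$$\theta(\tau(x)x)\le a+\bar\varepsilon-\tau(x)\bar\varepsilon\quad\text{for all }x\in C.\tag{2.4}$$

The last term in (2.4) is the source of our gain. Neither $S$ nor $B$ is known, but the following test gives sufficient access to both.

**Lemma 2.2** *Let $\ell$ be an affine function and $c\in\mathbb R$. Using at most one $\delta$-solution, a procedure $\mathrm{Test}(\ell,c)$ either confirms that $\ell\le c$ on $S$, or returns a point $y\in B$ with $\ell(y)\ge c$.*

*Proof.* If $\ell(0)\ge c$, return $0$. Otherwise let $g:=\nabla\ell/(c-\ell(0))$, so that $\ell(y)\le c$ iff $\langle g,y\rangle\le1$. If $\langle g,\cdot\rangle\le1$ on $C$, confirm, since $S\subset C$.

In the remaining case, let $H:=\{u:\langle g,u\rangle\ge1\}$, with indicator function $i_H$. The set $C\cap H$ has nonempty interior. Find a $\delta$-solution $(x,r)$ for

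$$\tilde\sigma:=\sigma-a\langle g,\cdot\rangle+i_H.\tag{2.5}$$

If $r\ge0$, then $\theta(u)\ge a\langle g,u\rangle$ on $C\cap H$. Hence $\tau(u)\langle g,u\rangle\le1$ for all $u\in C$, and we confirm.

If $r<0$, then $\theta(x)\le a\langle g,x\rangle+\bar\varepsilon$ and $\langle g,x\rangle\ge1$. By (2.2) and convexity, $y:=x/\langle g,x\rangle$ lies in $B$. Since $\ell(y)=c$, we return $y$. ∎

The method maintains a simplex with vertices $y_0,\dots,y_m$, whose barycentric coordinate functions are denoted by $b_0,\dots,b_m$. Replacing $y_j$ by $y$ multiplies the volume by $|b_j(y)|$.

**Algorithm 2.3**

*Step 0 (Initiation).* Choose $s>0$, $\delta>0$, $\eta\in(0,1]$ and affinely independent points $x_0,\dots,x_m\in C$. Set

$$a:=5s,\qquad\Lambda:=1+\eta/2,\qquad\xi:=\eta m/2,\qquad\nu:=m\Lambda+\xi=(1+\eta)m.$$

Find a $\delta$-solution for $\sigma$ and normalize as in (2.2). Call the oracle at each $x_j$. Set $t:=a/\max\{a,\theta_{x_0},\dots,\theta_{x_m}\}$ and $y_j:=tx_j$ for $j=0{:}m$.

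*Step 1 (Centering).* Run $\mathrm{Test}(b_j,\Lambda)$ for $j=0{:}m$. As soon as a point $y$ is returned, replace $y_j$ by $y$ and restart Step 1. If all tests confirm, set $z:=\sum_{j=0}^my_j/(m+1)$.

*Step 2 (Reflection).* Renumber the vertices so that $|b_0(-z)|\ge1/(m+1)$, and replace $y_0$ by $-z$.

*Step 3 (Exchanges with a fixed vertex).* Run $\mathrm{Test}(b_j,\Lambda)$ and $\mathrm{Test}(-b_j,\Lambda)$ for $j=1{:}m$. As soon as a point $y$ is returned, replace $y_j$ by $y$ and restart Step 3. If all tests confirm, set $q:=y_1$ and $\beta:=0$.

*Step 4 (Extension).* Run $\mathrm{Test}(-b_0,\beta+\xi)$. If it confirms, go to Step 5. Otherwise let $y$ be the returned point. If $|b_j(y)|\ge\Lambda$ for some $j\ge1$, replace $y_j$ by $y$ and go to Step 3. If not, set $q:=y$, $\beta:=-b_0(y)$ and repeat Step 4.

*Step 5 (Extrapolation).* Return the point whose translated coordinates are

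$$\bar u:=\frac1{5\nu}\Big[\Lambda\sum_{j=1}^my_j+(\beta+\xi)z\Big].\tag{2.6}$$

We add a few remarks. The method does not use $\varepsilon$. The function (2.5) differs from $\sigma$ by a linear term and one linear constraint, so its prox subproblems reduce to those of $\sigma$ via a scalar multiplier. The renumbering at Step 2 is possible because $\sum_jb_j=1$.

The initial vertices lie in $B$, since $\theta(tx_j)\le t(\theta_{x_j}+\varepsilon)+(1-t)\bar\varepsilon\le a+\bar\varepsilon$. Therefore $z$, $q$ and all later vertices lie in $B$, except possibly the auxiliary vertex $-z$, which need not be feasible.

## 3 Convergence

We first bound the work. Let $\rho^m$ be the volume of $\operatorname{co}\{x_j\}_{j=0}^m$, and let

$$\Omega:=\max_j\theta(x_j)-\theta_*,\qquad L:=\ln\Big[\frac{4D}\rho\Big(1+\frac{\Omega+\bar\varepsilon}s\Big)\Big].\tag{3.1}$$

Since $\rho\le D$, we have $L\ge1$.

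**Lemma 3.1** *Algorithm 2.3 terminates after at most $(3mL/\eta+2)(2m+2+2/\eta)$ tests.*

*Proof.* By (2.2), $\theta_{x_j}\le\Omega+\bar\varepsilon$, so $1/t\le1+(\Omega+\bar\varepsilon)/s$. The initial simplex has volume $(t\rho)^m$. Each exchange at Step 1, 3 or 4 multiplies the volume by at least $\Lambda$. Step 2, which is executed once, multiplies it by at least $1/(m+1)\ge2^{-m}$.

All vertices have norm at most $D$, so the volume never exceeds $(2D)^m$. Hence there are at most $mL/\ln\Lambda\le3mL/\eta$ exchanges.

Each update of $q$ at Step 4 increases $\beta$ by at least $\xi$, while $\beta=\sum_{j\ge1}b_j(q)-1\le m\Lambda$. Thus at most $m\Lambda/\xi=1+2/\eta$ such updates occur in a row. A pass through Step 1, or through Steps 3–4, therefore takes at most $2m+2+2/\eta$ tests. All but two passes end with an exchange. ∎

The next lemma writes $\bar u$ in two ways. The first controls the error for exact oracles. The second shows that every point of $S$ enters $\bar u$ with a definite weight, and that any extra total weight is accompanied by extra weight on that point.

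**Lemma 3.2** (1) *We have $\bar u=\sum_ic_ip_i$ for finitely many $p_i\in B$ and $c_i\ge0$ with $\sum_ic_i\le1/5$.*

(2) *For each $v\in S$ there are $\gamma\in[0,2]$ and a representation $\bar u=wv+\sum_ic_ip_i$, with $p_i\in B$ and $c_i\ge0$, such that*

$$w\ge\frac{1+\gamma/2}{5\nu}\quad\text{and}\quad w+\sum_ic_i\le\frac{1+2\gamma}5\le1.\tag{3.2}$$

*Proof.* Consider the final simplex, and let $\zeta:=-b_0=\sum_{j\ge1}b_j-1$. Since $y_0=-z$, every point $y$ satisfies $y=\sum_{j\ge1}b_j(y)y_j+\zeta(y)z$. With $e(y):=\beta+\xi-\zeta(y)$, (2.6) becomes

$$5\nu\bar u=y+\sum_{j=1}^m\big(\Lambda-b_j(y)\big)y_j+e(y)z.\tag{3.3}$$

The coefficients on the right sum to

$$m\Lambda-\zeta(y)+e(y)=m\Lambda-\beta-\xi+2e(y).\tag{3.4}$$

By Steps 3 and 4, we have $\zeta(q)=\beta\ge0$, and every $y\in S\cup\{q\}$ satisfies $e(y)\ge0$ and $|b_j(y)|\le\Lambda$ for $j\ge1$. For such $y$, all coefficients in (3.3) are nonnegative.

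(1) Take $y=q$. Then $e(q)=\xi$, and (3.4) equals $\nu-\beta\le\nu$.

(2) Take $y=v$ and $\gamma:=e(v)/\nu$. We have $\gamma\le2$, because

$$e(v)=\xi+\sum_{j\ge1}\big(b_j(q)-b_j(v)\big)\le\xi+2m\Lambda\le2\nu.$$

The sum (3.4) is at most $(1+2\gamma)\nu$.

Let $y_j'\in B$ and $b_j'$ be the vertices and coordinates at the end of Step 1. Then

$$z=\frac1{(m+1)\Lambda}\Big[v+\sum_{j=0}^m\big(\Lambda-b_j'(v)\big)y_j'\Big].\tag{3.5}$$

This is a convex combination, since $b_j'(v)\le\Lambda$ and $\sum_jb_j'(v)=1$. Substituting (3.5) in (3.3) keeps the sum of the coefficients unchanged and raises the coefficient of $v$ to $1+e(v)/((m+1)\Lambda)$. As $(m+1)\Lambda\le2\nu$, this is at least $1+\gamma/2$. Division by $5\nu$ gives (3.2). ∎

We can now prove the main result.

**Theorem 3.3** *Let $C$ be bounded. Algorithm 2.3 stops with a point $\bar u\in C$, and the following hold.*

(1) *For every $\varepsilon\ge0$, we have $\theta(\bar u)\le\theta_*+\varepsilon+s+\delta$.*

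(2) *If $\varepsilon\ge100\nu s$, where $\nu=(1+\eta)m$, then*

$$\theta(\bar u)\le\theta_*+\varepsilon+s-2\sqrt{\varepsilon s/\nu}+\delta.$$

(3) *The method computes $O\big(\eta^{-1}m(m+\eta^{-1})L\big)$ $\delta$-solutions, each of which can be obtained by one finite run of the AL method. If Lemma 2.1(2) is used instead, the total number of oracle calls is*

$$O\big(\eta^{-1}m^2(m+\eta^{-1})\,L\,\ln(2+\Gamma/\delta)\big).$$

*Proof.* (1) Complete the representation of Lemma 3.2(1) to a convex combination by placing the remaining weight at $0$. By (2.2) and (2.3), $\theta(\bar u)\le\bar\varepsilon+a/5=\bar\varepsilon+s$, whereas $\theta_*\ge0$.

(2) Fix $x\in C$ and let $d:=\theta(x)\ge0$. Let $G:=\sqrt{\bar\varepsilon s/\nu}$, so that $G\ge10s=2a$. Apply Lemma 3.2(2) to $v:=\tau(x)x$, again placing the remaining weight at $0$. By convexity, (2.2)–(2.4) and (3.2),

$$\theta(\bar u)\le\bar\varepsilon+a\Big(w+\sum_ic_i\Big)-w\tau(x)\bar\varepsilon\le\bar\varepsilon+(1+2\gamma)s-\frac{(1+\gamma/2)G^2}{\max\{a,d\}}.\tag{3.6}$$

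We claim that

$$d+\frac{(1+\gamma/2)G^2}{\max\{a,d\}}\ge2G(1+\gamma/5).\tag{3.7}$$

If $d\ge a$, the left side is at least $2G\sqrt{1+\gamma/2}$, and $\sqrt{1+\gamma/2}\ge1+\gamma/5$ for $\gamma\in[0,2]$. If $d<a$, the left side is at least $(1+\gamma/2)G^2/a\ge2G(1+\gamma/2)$. This proves (3.7).

Combining (3.6) and (3.7) and using $G\ge5s$, we get

$$\theta(\bar u)-\theta(x)\le\bar\varepsilon+s-2G+2\gamma(s-G/5)\le\bar\varepsilon+s-2G.$$

Since $G\ge\sqrt{\varepsilon s/\nu}$ and $x\in C$ is arbitrary, the assertion follows.

(3) Combine Lemmas 2.1, 2.2 and 3.1. ∎

**Remark 3.4** Suppose $C$ is bounded and a target accuracy $T>0$ is given. Take $\eta=1$ and $s=\delta=T/(200m)$. Since (1.2) also holds with $E:=\max\{\varepsilon,T\}$ in place of $\varepsilon$, Theorem 3.3(2) gives

$$\theta(\bar u)-\theta_*\le E+\frac T{100m}-\frac{\sqrt{ET}}{10m}\le E-\frac{\sqrt{ET}}{12m}.$$

Thus the error is strictly below the larger of the target and the unknown oracle error.

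We now drop the boundedness of $C$. As in [9], problem (1.1) need not have a solution, and $\theta_*=-\infty$ is allowed.

**Corollary 3.5** *Fix $s>0$ and $u^0\in\operatorname{int}C$. Let $\bar u^k$ be the output of Algorithm 2.3 with $\eta=\delta=1/k$, applied to (1.1) restricted to the ball $|u-u^0|\le k$. Then $\limsup_k\theta(\bar u^k)\le\theta_*+\varepsilon+s$. If $\varepsilon\ge100ms$, then*

$$\limsup_k\theta(\bar u^k)\le\theta_*+\Psi_m(\varepsilon,s).$$

*Proof.* The restricted optimal values decrease to $\theta_*$. Apply Theorem 3.3 with the valid error bound $(1+1/k)\varepsilon$, and let $k\to\infty$. ∎

## 4 Modifications

### 4.1 Using fewer oracle calls

A smaller gain can be had with a number of calls that is linear in $m$, up to a logarithm. The idea is to interleave exchanges with shallow cuts, in the spirit of the rounding procedures of [5].

**Proposition 4.1** *Let $C$ be bounded, $s,\delta>0$ and $n:=(m+1)(4m+6)$. Without knowing $\varepsilon$, one can find in $O\big(m[L+\ln(2+\Gamma/\delta)]\big)$ oracle calls a point $z$ such that $\theta(z)\le\theta_*+\varepsilon+s+\delta$, and $\theta(z)\le\theta_*+\Psi_n(\varepsilon,s)+\delta$ if $\varepsilon\ge4ns$.*

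*Proof.* Perform Step 0 with $a:=s$, using Lemma 2.1(2). Let $f$ be the sum of $\sigma$ and the maximum of all linearizations received so far, and let

$$W:=\{(\alpha x,\alpha):x\in C,\ 0<\alpha\le1,\ \alpha f(x)\le a\}\subset\mathbb R^{m+1}.$$

This set is convex, because the perspective of $f$ is convex. Since $f\le\theta$, its projection on $\mathbb R^m$ contains $S$. We regard each $b_j$ as a function on $\mathbb R^{m+1}$ that ignores the last coordinate.

As long as $b_j(P)>4m+6$ for some $j$ and some $P\in W$, proceed as follows. Let $c$ be the centroid of $W$, and let $c':=c+(P-c)/(m+2)$. Since $b_j(P)=(m+2)b_j(c')-(m+1)b_j(c)$, one of the points $c,c'$ has $|b_j|>2$. Write this point as $(\alpha x,\alpha)$ and call the oracle at $x$.

If $\alpha\theta_x\le a$, then $\alpha x\in B$ by (2.2). Replace $y_j$ by $\alpha x$, which at least doubles the volume of the simplex. As in Lemma 3.1, this happens $O(mL)$ times.

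If $\alpha\theta_x>a$, the new set $W$ excludes the chosen point. Hence some closed halfspace $H$ with that point on its boundary misses the interior of the new $W$. If the point is $c$, then $H$ contains the fraction $1/e$ of the old volume, or more. If it is $c'$, consider the homothety with center $P$ and ratio $(m+1)/(m+2)$. It maps the old $W$ into itself and $c$ to $c'$, and it multiplies volumes by at least $1/e$. Applying it to the halfspace through $c$ parallel to $H$ shows that $H$ contains at least the fraction $e^{-2}$ of the old volume.

Initially $\operatorname{vol}W\le(2D)^m$. The set $W$ always contains the points $(\alpha x,\alpha)$ with $x\in\operatorname{co}\{x_j\}$ and $0<\alpha\le t_*:=s/(s+\Omega+\bar\varepsilon)$, which fill a volume of $t_*^{m+1}\rho^m/(m+1)$. So the second case also occurs $O(mL)$ times.

On termination, let $z\in B$ be the centroid of the simplex. The first bound follows from (2.2) and (2.3). For $x\in C$ and $d:=\theta(x)$, use (3.5) with $\Lambda=4m+6$ and $v=\tau(x)x$. Together with (2.4), it gives

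$$\theta(z)-d\le\bar\varepsilon+s-d-\frac{G^2}{\max\{s,d\}},\qquad G:=\sqrt{\bar\varepsilon s/n}.$$

If $\varepsilon\ge4ns$, then $G\ge2s$, so $d+G^2/\max\{s,d\}\ge2G$ for all $d\ge0$. This yields the second bound. ∎

### 4.2 Covering smaller oracle errors

If the number of calls is unrestricted, the threshold $100ms$ can be lowered to

$$\varepsilon_0:=n_*^2s/m,\qquad n_*:=m+1+\sqrt{m+1}.\tag{4.1}$$

Note that $\varepsilon_0/(ms)\to1$ as $m\to\infty$. Like classical proofs of the Minkowski–Radon theorem [2], our argument rests on Helly's theorem: finitely many convex sets in $\mathbb R^m$ have a common point if any $m+1$ or fewer of them do.

**Proposition 4.2** *Let $s>0$, and let $r_i:=\theta_{u_i}$ be approximate values at points $u_1,\dots,u_N\in C$. There is a convex feasibility problem, independent of $\varepsilon$, that has a solution, and each of its solutions $u$ satisfies*

(1) $\theta(u)\le\min_i\theta(u_i)+\varepsilon+s$;

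(2) $\theta(u)\le\min_i\theta(u_i)+\Psi_m(\varepsilon,s)$ *if $\varepsilon\ge\varepsilon_0$.*

*Proof.* For $\omega\ge0$, define the convex function

$$\psi(\omega):=\sup_{\varepsilon'\ge\varepsilon_0}\big\{2\sqrt{\varepsilon's/m}-\varepsilon'\omega\big\}.$$

We have $\psi(0)=\infty$, $\psi(\omega)=s/(m\omega)$ for $0<\omega\le1/n_*$, and $\psi(\omega)=(s/m)(2n_*-n_*^2\omega)$ for $\omega\ge1/n_*$. Thus $\psi$ is a decreasing bijection of $(0,\infty)$ onto $\mathbb R$, and

$$\omega\psi(\omega)=\frac sm\big[1-(n_*\omega-1)_+^2\big]\quad\text{for }\omega>0.\tag{4.2}$$

Assume that $r_1=\min_ir_i$. For $w$ in the unit simplex of $\mathbb R^N$, let $u(w):=\sum_jw_ju_j$ and $r(w):=\sum_jw_jr_j$. The feasibility problem is to find a common point of the convex sets

$$K_0:=\{u(w):r(w)\le r_1+s\},\qquad K_i:=\{u(w):r(w)+\psi(w_i)\le r_i+s\},\quad i=1{:}N.$$

Let $I\subset\{1,\dots,N\}$ with $1\le|I|\le m+1$. The sum $\sum_{i\in I}\psi^{-1}(r_i-\lambda)$ increases continuously from $0$ to $\infty$ with $\lambda$, so it equals $1$ at some $\lambda_I$. Set $w_i:=\psi^{-1}(r_i-\lambda_I)$ for $i\in I$, and $w_i:=0$ otherwise. Then

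$$r(w)-\lambda_I=\sum_{i\in I}w_i\psi(w_i)\le s.$$

For $|I|\le m$ this follows directly from (4.2). For $|I|=m+1$ we also use Jensen's inequality, which gives

$$\sum_{i\in I}(n_*w_i-1)_+^2\ge(m+1)\Big(\frac{n_*}{m+1}-1\Big)^2=1.$$

Hence $u(w)\in K_i$ for all $i\in I$.

Now let $|I|\le m$. If $\lambda_I\le r_1$, the same point lies in $K_0$. If $\lambda_I>r_1$, take the weights $\psi^{-1}(r_i-r_1)$ for $i\in I$. Their sum is less than $1$, and we add the remaining weight to index $1$. Then $r(w)-r_1\le s$ by (4.2), and $\psi(w_i)\le r_i-r_1$ for $i\in I$. So again $K_0$ meets $\bigcap_{i\in I}K_i$. By Helly's theorem, all the sets have a common point.

Let $u$ be any common point. Its membership in $K_0$ gives (1). Its membership in $K_i$, together with $r_j\le\theta(u_j)\le r_j+\varepsilon$, gives

$$\theta(u)-\theta(u_i)\le r(w)-r_i+(1-w_i)\varepsilon\le\varepsilon+s-\psi(w_i)-\varepsilon w_i.$$

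For $\varepsilon\ge\varepsilon_0$, the right side is at most $\Psi_m(\varepsilon,s)$ by the definition of $\psi$. ∎

If $\{u_i\}_{i=1}^\infty$ is dense in $C$, then $\inf_i\theta(u_i)=\theta_*$, because $\theta$ is continuous on $\operatorname{int}C$ and has infimum $\theta_*$ there. Letting $N\to\infty$ thus yields the conclusions of Corollary 3.5 for all $\varepsilon\ge\varepsilon_0$. We claim no polynomial bound for this variant.

## 5 Lower bounds

By a *method* we mean any rule, possibly randomized, that produces points $\bar u^k\in C$ from $\sigma$ and the oracle's answers. The output of a finite method is viewed as a constant sequence. The *error* of a method on an instance with finite $\theta_*$ is $\limsup_k\mathbb E\,\theta(\bar u^k)-\theta_*$. A method is *$s$-accurate* if its error is at most $s$ whenever the oracle is exact.

**Theorem 5.1** *Let $s>0$ and $\varepsilon\ge ms$. Every $s$-accurate method has error at least $\Psi_m(\varepsilon,s)$ on some instance of (1.1)–(1.2) in which $\sigma$ is the indicator of a simplex and $\pi$ is polyhedral.*

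*Proof.* Let $C:=\{u\ge0:\sum_iu_i\le1\}$ and $\sigma:=i_C$, where $u_i$ now denotes the $i$th coordinate of $u$. Let the oracle always return $h(u):=\varepsilon\sum_iu_i$. This oracle is exact for $\pi=h$, whose minimum on $C$ is $0$. Hence

$$\limsup_k\mathbb E\,h(\bar u^k)\le s.\tag{5.1}$$

Let $G:=\sqrt{\varepsilon s/m}\le\varepsilon/m$, and define

$$\pi^i(u):=h(u)+\varepsilon\,(1-\varepsilon u_i/G)_+,\qquad i=1{:}m.$$

On $C$ we have $h\le\pi^i\le h+\varepsilon$. The same oracle therefore satisfies (1.2) for each $\pi^i$, and the distribution of $\bar u^k$ is the same in all these instances. At $G/\varepsilon$ times the $i$th unit vector, which lies in $C$, $\pi^i$ equals $G$. So $\min_C\pi^i\le G$.

For every $u\in C$,

$$\frac1m\sum_{i=1}^m\pi^i(u)\ge\varepsilon+\Big(1-\frac\varepsilon{mG}\Big)h(u).$$

The coefficient of $h(u)$ is nonpositive. By (5.1), the average of the errors on the $m$ instances is therefore at least

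$$\varepsilon+s-\frac{\varepsilon s}{mG}-G=\Psi_m(\varepsilon,s).\qquad∎$$

Combining this with Corollary 3.5 and Sect. 4.2 determines the optimal accuracy.

**Corollary 5.2** *Let $m\ge1$, $s>0$ and $\varepsilon\ge\varepsilon_0$, with $\varepsilon_0$ given by (4.1). The least worst-case error of an $s$-accurate method for (1.1)–(1.2) is exactly*

$$\varepsilon+s-2\sqrt{\varepsilon s/m}.$$

*One method that does not know $\varepsilon$ attains this value for all $\varepsilon\ge\varepsilon_0$ at once. The method of Corollary 3.5 does so for all $\varepsilon\ge100ms$.*

A method that converges for exact oracles is $s$-accurate for every $s>0$. Letting $s\downarrow0$ in Theorem 5.1 shows that its worst-case error is at least $\varepsilon$. Thus (1.3) is the endpoint $s=0$ of the optimal trade-off, and any improvement on it requires a positive tolerance.

Finally, the factor $m$ in the call count of Proposition 4.1 cannot be avoided by deterministic methods.

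**Proposition 5.3** *Let $\varepsilon>0$, let $C$ be the unit ball and let $\sigma=i_C$. Every deterministic method that stops after fewer than $m$ oracle calls has error $\varepsilon$ for some $\varepsilon$-Lipschitz convex function $\pi$ and some oracle satisfying (1.2).*

*Proof.* Answer every call with the zero function. The trial points and the output number at most $m$, so they lie in a hyperplane $\{u:\langle g,u\rangle=c\}$ with $|g|=1$ and $c\ge0$. Let $\pi(u):=\varepsilon(1+\langle g,u\rangle-c)_+$. Then $\pi\ge0$, and $\pi=\varepsilon$ on the hyperplane, so the answers satisfy (1.2). At all other points let the oracle be exact. The output has value $\varepsilon$, whereas $\pi(-g)=0$. ∎

We leave open whether a gain of the optimal order $\sqrt{\varepsilon s/m}$ can be obtained with a number of calls nearly linear in $m$.
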